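\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Parameter estimation for fractional stochastic heat equations: optimal time grids for the approximate MLE}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We determine how many observation times the discretized maximum likelihood estimator (MLE) of the drift $\theta$ of a fractional stochastic heat equation needs in order to satisfy the central limit theorem (CLT) of the continuous-time MLE. The solution starts from zero, and its first $N\to\infty$ Fourier modes are recorded at $M\gg TN^{2\alpha/d}$ times in $[0,T]$. The horizon $T\geq1$ is at most polynomial in $N$, and the mesh is $o(T)$. On the uniform grid, Douissi and Alshahrani obtained the CLT when $M\gg T^{3/2}N^{3\alpha/d+1/2}$. In the first part we prove that this condition is necessary for all predictable grids. It remains necessary for arbitrary stopping times if $\limsup M/M_*<1$, where $M_*$ is explicit and of order $TN^{2\alpha/d+1}$. In the second part we construct hitting times, which do not depend on $\theta$, that give the CLT with $(1+o_P(1))M_*$ observations. Below this threshold we also find the leading term of the smallest possible Wasserstein distance, whenever that term does not tend to zero. For the heat equation on $(0,\pi)$, the requirement $M\gg T^{3/2}N^{7/2}$ drops to $M\sim\frac{7}{50}\theta TN^3$, and the constant $\frac7{50}$ is optimal.

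\section{Introduction}

This paper concerns the choice of observation times for estimating the drift coefficient $\theta>0$ of the fractional stochastic heat equation
\begin{equation}\label{SPDE}
\left\{
\begin{array}{l}
dY(t,x)=-\theta(-\Delta)^{\alpha}Y(t,x)\,dt+\sum\limits_{n\geq1}\delta_n^{-\gamma}e_n(x)\,dw_n(t),\quad 0\leq t\leq T,\ x\in G,\\[2mm]
Y(0,x)=0 .
\end{array}\right.
\end{equation}
Here $G\subset\mathbb R^d$ is a smooth bounded domain, $\alpha>0$, $2\gamma>d$, and the $w_n$ are independent Brownian motions for a filtration $(\mathcal F_t)$ satisfying the usual conditions. The $e_n$ are orthonormal Dirichlet eigenfunctions, $-\Delta e_n=\delta_n^2e_n$, with $\delta_n$ nondecreasing. Weyl's law gives $\delta_n^2\sim\bar\sigma n^{2/d}$ for some $\bar\sigma>0$. Put $\lambda_n:=\delta_n^{2\alpha}$ and
\begin{equation}\label{weyl}
\Sigma_k:=\sum_{n=1}^N\lambda_n^k\sim\frac{d\,\bar\sigma^{k\alpha}}{d+2k\alpha}\,N^{\frac{2k\alpha}{d}+1},\qquad \psi:=\frac{T\Sigma_1}{2\theta}.
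\end{equation}
The normalized Fourier modes $v_n(t):=\delta_n^{\gamma}(Y(t),e_n)_{L^2(G)}$ are independent Ornstein--Uhlenbeck processes, $dv_n=-\theta\lambda_nv_n\,dt+dw_n$. When $v_1,\dots,v_N$ are observed continuously, the MLE is
\[
\hat\theta_{T,N}=-\frac{\sum_{n=1}^N\lambda_n\int_0^Tv_n\,dv_n}{\sum_{n=1}^N\lambda_n^2\int_0^Tv_n^2\,dt},
\]
and $\sqrt\psi(\theta-\hat\theta_{T,N})$ converges in law to $Z\sim\mathcal N(0,1)$; see \cite{HR,CDK}. Bounds in the Wasserstein distance $d_W$ are given in \cite{EAA1,DA}. On a grid $\pi=\{0=t_0<\dots<t_{|\pi|}=T\}$, Riemann sums lead to the approximate MLE and its normalized error
\begin{equation}\label{AMLE}
\tilde\theta_\pi:=-\frac{\sum_{n=1}^N\lambda_n\sum_iv_n(t_{i-1})\,[v_n(t_i)-v_n(t_{i-1})]}{\sum_{n=1}^N\lambda_n^2\sum_iv_n^2(t_{i-1})\,(t_i-t_{i-1})},\qquad F_\pi:=\sqrt\psi\,(\theta-\tilde\theta_\pi),
\end{equation}
with $0/0:=0$. Cialenco, Delgado-Vences and Kim \cite{CDK} studied this estimator for $t_i=iT/M$. For the same grid, Douissi and Alshahrani \cite{DA} gave a bound on $d_W(F_\pi,Z)$ whose discretization term is $T^{3/2}N^{3\alpha/d+1/2}/M$. For a single diffusion, the corresponding condition $T^3/M^2\to0$ goes back to Florens-Zmirou \cite{FZ}; see \cite{EAA2} for Wasserstein bounds for one Ornstein--Uhlenbeck process.

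We ask how far the discretization term can be reduced by placing the points better, the estimator being unchanged. Throughout, $\theta$ and $\kappa>0$ are fixed, $T$ and $M$ may depend on $N$, and
\begin{equation}\label{H}
N\to\infty,\qquad 1\leq T\leq N^{\kappa},\qquad TN^{2\alpha/d}/M\to0 .
\end{equation}
The last condition is the one used for consistency in \cite{DA}. The points of a \emph{grid} are arbitrary $(\mathcal F_t)$-stopping times, with $|\pi|$ almost surely finite and $t_i:=T$ for $i>|\pi|$. A grid is \emph{predictable} if each $t_i$ is $\mathcal F_{t_{i-1}}$-measurable; this includes all deterministic grids. A sequence of grids \emph{has budget $M$} if
\begin{equation}\label{budget}
|\pi|\leq(1+o_P(1))M\qquad\text{and}\qquad\max_i\,(t_i-t_{i-1})=o_P(T).
\end{equation}
Since $Y(0)=0$, the first interval contributes nothing to \eqref{AMLE}. The mesh condition excludes grids that simply discard a fixed fraction of $[0,T]$ in this way.

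The answer involves two numbers:
\begin{align}
B&:=\frac{\theta T^2\Sigma_2}{4M\sqrt\psi}\sim\frac{(\theta\bar\sigma^\alpha)^{3/2}\sqrt{d(d+2\alpha)}}{2\sqrt2\,(d+4\alpha)}\;\frac{T^{3/2}N^{\frac{3\alpha}d+\frac12}}{M},\label{B}\\
M_*&:=\frac{\theta T\,\Sigma_2^2}{2\Sigma_3}\sim\frac{d(d+6\alpha)}{2(d+4\alpha)^2}\;\theta\bar\sigma^{\alpha}\,TN^{\frac{2\alpha}d+1}.\label{Mstar}
\end{align}
We prove that, under \eqref{H} and up to an error $o(1+B)$, the smallest value of $d_W(F_\pi,Z)$ with budget $M$ is
\begin{equation}\label{summary}
B\quad\text{among predictable grids},\qquad B\Big(1-\frac M{M_*}\Big)^+\quad\text{among all grids}.
\end{equation}
Moreover, the CLT holds with budget $M_*$ even when $B\to\infty$. The ratio of $T^{3/2}N^{3\alpha/d+1/2}$ to $M_*$ is of order $(TN^{2\alpha/d-1})^{1/2}$. Stopping times therefore lower the order of the number of observations if $2\alpha>d$, if $2\alpha=d$ and $T\to\infty$, and if $2\alpha<d$ and $T\gg N^{1-2\alpha/d}$.

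The mechanism is the following. Between two observations, the integrand of the discretization error behaves like a Brownian motion with negative drift, started from zero. Its integral up to a fixed time has negative mean, and this is the bias of $\tilde\theta_\pi$. Its integral up to the first passage at a negative level has mean zero for exactly one level. Sampling at that level takes $M_*$ observations.

It is known that skewed increments along stopping times create a bias term in the discretization of a stochastic integral. This appears in the work of Fukasawa \cite{Fu}, who also shows that hitting times minimize the asymptotic variance. Cai, Fukasawa, Rosenbaum and Tankov \cite{CFRT} exploit that term in hedging by means of asymmetric barriers, and Gobet and Stazhynski \cite{GS} meet a related bias when estimating a diffusion coefficient. In those works the dimension and the horizon are fixed, and a better grid improves a constant. Here the skewness cancels a bias that would otherwise diverge. We also feed the accumulated error back into the barrier, an idea borrowed from sigma-delta modulation \cite{DD}. We know of no earlier lower bound over stopping times for the estimator \eqref{AMLE}.

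Our lower bounds concern \eqref{AMLE} only. They do not apply to estimators that correct the bias analytically, such as those of \cite{Ke}. Our grids require that one linear functional of the solution be monitored between observations.

Section 2 collects the tools. Section 3 proves the lower bounds in \eqref{summary}; see Theorems \ref{lower} and \ref{predictable}. Section 4 constructs grids that attain them; see Theorems \ref{level} and \ref{feedback}. Corollary \ref{main} then gives the necessary and sufficient condition for the CLT. Two Gaussian estimates are proved in the Appendix.

\section{Elements of Gaussian analysis and stochastic calculus}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $x^\pm=\max(\pm x,0)$. Positive constants $c,C$ may depend on $\theta,\alpha,G,\kappa$ and on $p$, but not on $N,T,M$ or the grid. Inequalities are meant for $N$ large. The distance $d_W(F,Z)\in[0,\infty]$ is the supremum of $|\E\varphi(F)-\E\varphi(Z)|$ over bounded $1$-Lipschitz functions $\varphi$.

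Let $(V_r)$ be a continuous process in the second Wiener chaos, with $\E(V_r-V_{r'})^2\leq A|r-r'|$ on an interval $I$. \textbf{Hypercontractivity} \cite[Chapter 2]{NP} and \textbf{Kolmogorov's criterion} \cite[Theorem I.2.1]{RY} give, for every $p<\infty$,
\begin{equation}\label{kolm}
\Big\|\sup_{r,r'\in I}|V_r-V_{r'}|\Big\|_p\leq C\sqrt{A|I|}.
\end{equation}

Let $U$ be a continuous local martingale with $U_0=0$ and quadratic variation $[U]$. By the \textbf{Dambis--Dubins--Schwarz theorem} \cite[Section V.1]{RY}, $U_t=\beta_{[U]_t}$, where $\beta$ is a Brownian motion, on a possibly enlarged space, in a filtration for which $[U]_t$ is a stopping time. Since $\sup_x|\beta_x|(1+x)^{-2/3}$ is finite almost surely, we have for any sequence of such martingales and times
\begin{equation}\label{dds}
|U_t|\leq O_P(1)\,(1+[U]_t)^{2/3}.
\end{equation}
Also, $U_t\to Z$ in law if $[U]_t\to1$ in probability. If $[U]_t$ is integrable, optional stopping gives
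\begin{equation}\label{dds2}
d_W(U_t,Z)\leq\|U_t-\beta_1\|_2=\big\|[U]_t-1\big\|_1^{1/2}.
\end{equation}
We also use the \textbf{Burkholder--Davis--Gundy (BDG) inequality} $\|U_t\|_p\leq C\|[U]_t^{1/2}\|_p$.

\begin{lemma}\label{shift}
Let $0\leq b\leq B$ be deterministic. Suppose that $\Gamma\to Z$ in law and $F\geq\Gamma+b-o_P(1+B)$. Then $d_W(F,Z)\geq b-o(1+B)$. If $\liminf b/(1+B)>0$, then $F$ does not converge in law to $Z$.
\end{lemma}
\begin{proof}
Fix $y>0$ and let $\varphi(x)$ be the point of $[-y,y+b]$ nearest to $x$. This function is nondecreasing and $1$-Lipschitz, with total variation at most $2y+B$. The distribution function of $\Gamma$ converges uniformly, so
\[
\E\varphi(F)\geq\E\varphi(\Gamma+b)-o(1+B)=\E\varphi(Z+b)-o(1+B).
\]
Now $\E\varphi(Z+b)-\E\varphi(Z)\geq b\,\PP(|Z|\leq y)$, and $y$ is arbitrary. Under the last assumption, $F\geq\Gamma+c$ with probability tending to one, so $\limsup\PP(F\leq0)<1/2$.
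\end{proof}

\section{Lower bounds for the approximate MLE when $N$ is large: observations at stopping times}

We measure time in units of $1/\lambda_N$. Put
\[
H:=\lambda_NT,\quad s_i:=\lambda_Nt_i,\quad \ell_n:=\lambda_n/\lambda_N,\quad L:=\mathrm{diag}(\ell_1,\dots,\ell_N),\quad p_k:=\sum_{n=1}^N\ell_n^k .
\]
The vector $u_s:=\sqrt{\lambda_N}\,(v_n(s/\lambda_N))_{n\leq N}$ solves $du=-\theta Lu\,ds+dw$ with $u_0=0$, where $w$ is now a standard Brownian motion in $\mathbb R^N$. By \eqref{weyl} and \eqref{H}, $p_k\asymp N$, the horizon $H$ tends to infinity at most polynomially in $N$, and $\psi=Hp_1/(2\theta)\asymp NH$. Define
\[
\mu:=\frac{p_2}2,\qquad\nu:=\frac{p_3}{2\theta},\qquad a:=\frac{\mu H}{M},\qquad a_*:=\frac\nu\mu .
\]
Then
\begin{equation}\label{dict}
a=o(N),\qquad a_*\asymp1,\qquad M_*=\frac{\mu H}{a_*},\qquad\frac{a_*}a=\frac M{M_*},\qquad B=\frac{\theta aH}{2\sqrt\psi}.
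\end{equation}
For $s\in(s_{i-1},s_i]$ let $r(s):=s_{i-1}$ and $\bar u_s:=u_{r(s)}$. Set
\[
X_s:=\ip{L^2\bar u_s}{u_s-\bar u_s},\quad D_s:=\int_0^sX_t\,dt,\quad S:=\int_0^H|L\bar u_s|^2ds,\quad\Gamma:=\frac1{\sqrt\psi}\int_0^H\ip{L\bar u_s}{dw_s}.
\]
Since $S\tilde\theta_\pi=-\int_0^H\ip{L\bar u_s}{du_s}=\theta S+\theta D_H-\sqrt\psi\,\Gamma$, we have on $\{S>0\}$
\begin{equation}\label{decomp}
F_\pi=\frac\psi S\Big(\Gamma-\frac{\theta D_H}{\sqrt\psi}\Big).
\end{equation}
On each interval of the grid, $X$ starts from $0$ and satisfies
\begin{equation}\label{dX}
dX_s=-m_s\,ds+dK_s,\qquad m_s:=\theta\ip{L^3\bar u_s}{u_s},\qquad K_s:=\int_0^s\ip{L^2\bar u_t}{dw_t}.
\end{equation}
Here $d[K]_s=q_s\,ds$ with $q_s:=\ip{L^4\bar u_s}{\bar u_s}$. The next lemma compares $m_s$ with $\mu$ and $q_s$ with $\nu$, for all grids at once. It uses the notation
\[
\omega_s:=\min\{r(s),\,s-r(s),\,1\},\qquad\eps_s:=N^{-1/3}+(1+r(s))^{-1}.
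\]

\begin{lemma}\label{est}
There is a measurable process $\Xi_s\geq1$, with $\sup_{s\leq H}\|\Xi_s\|_p\leq C$ for each $p<\infty$, such that for every grid and every $s\in(0,H]$,
\begin{align}
&X_s\leq\sqrt N\,\Xi_s\ \text{ if }s\leq2,\qquad X_s\leq-cN\omega_s+C\Xi_s^3\ \text{ if }s\geq2\text{ or }r(s)\geq1,\label{E1}\\
&|X_s|+q_s\leq C(N+N^{2/3}\Xi_s),\qquad m_s\leq\mu+CN^{2/3}\Xi_s,\label{E2}\\
&|m_s-\mu|\leq CN(\omega_s+\eps_s\Xi_s),\label{E3}\\
&\Big|\ip{L^k\bar u_s}{\bar u_s}-\frac{p_{k-1}}{2\theta}\Big|\leq CN\eps_s\Xi_s\qquad(k=2,3,4),\label{E4}\\
&\big||L\bar u_s|^2-|Lu_s|^2\big|\leq C\big(1+N(s-r(s))\big)\Xi_s.\label{E5}
\end{align}
\end{lemma}
\begin{proof}
For deterministic $r\leq s$, write $\ip{L^ku_r}{u_s}=c_k(r,s)+W_k(r,s)$, where
\[
c_k(r,s):=\E\ip{L^ku_r}{u_s}=\frac1{2\theta}\sum_{n=1}^N\ell_n^{k-1}e^{-\theta\ell_n(s-r)}\big(1-e^{-2\theta\ell_nr}\big).
\]
Since $0<\ell_n\leq1$, we have for $k=2,3,4$
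\[
0\leq\frac{p_{k-1}}{2\theta}-c_k(r,r)\leq\frac{CN}{1+r},\qquad 0\leq c_k(r,r)-c_k(r,s)\leq CN\big((s-r)\wedge1\big),
\]
and $|c_2(s,s)-c_2(r,r)|\leq CN(s-r)$. The concavity of $x\mapsto1-e^{-x}$ gives
\[
c_2(r,r)-c_2(r,s)\geq c\,p_3\,(r\wedge1)\big((s-r)\wedge1\big).
\]
The last two factors have product $\min\{r,s-r,1\}$ if $s\geq2$ or $r\geq1$.

Take $\Xi_s$ from Lemma \ref{fluct}, whose bounds on $W_k$ hold for all $r\in[0,s]$ simultaneously, and substitute $r=r(s)$. In the second case of \eqref{E1} we obtain $X_s\leq-2cN\omega_s+(1+N\omega_s)^{2/3}\Xi_s$, and Young's inequality concludes. For \eqref{E3}, use $(s-r(s))\wedge1\leq\omega_s+2\eps_s$. The other bounds follow directly.
\end{proof}

The integral $\int_0^H(1+r(s))^{-2}ds$ is at most $1+\max_i(s_i-s_{i-1})$. For grids with budget $M$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{small}
\int_0^H\eps_s\,\Xi_s^k\,ds=o_P(H)\qquad\text{for every }k\geq1 .
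\end{equation}
By \eqref{E4}, $S/\psi\to1$ in probability, and hence $\Gamma\to Z$ in law. Only $D_H$ remains to be studied.

\begin{theorem}\label{lower}
Assume \eqref{H} and $M\leq M_*$. Every sequence of grids with budget $M$, even one that depends on $\theta$, satisfies
\[
F_\pi\geq\Gamma+B\Big(1-\frac M{M_*}\Big)-o_P(1+B).
\]
Consequently $d_W(F_\pi,Z)\geq B(1-M/M_*)-o(1+B)$.
\end{theorem}
\begin{proof}
We estimate the sum and the sum of squares of the terminal values $x_i:=X_{s_i}$, and then compare them. Put $J^\pm:=\int_0^HX_s^\pm\,ds$. By \eqref{E1},
\begin{equation}\label{J}
J^+=O_P(H+\sqrt N),\qquad N\int_0^H\omega_s\,ds\leq2N+CJ^-+O_P(H).
\end{equation}

\emph{The sum.} By \eqref{dX}, $\sum_ix_i=-\int_0^Hm_s\,ds+K_H$, and $\E K_H^2\leq CNH$ by \eqref{E2}. Thus \eqref{E3}, \eqref{small} and \eqref{J} give
\begin{equation}\label{sum1}
\Big|\sum_ix_i+\mu H\Big|\leq CJ^-+o_P(NH).
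\end{equation}

\emph{The sum of squares.} It\^o's formula on each interval yields
\begin{equation}\label{ito2}
\sum_ix_i^2=-2\mu D_H+\int_0^Hq_s\,ds+2\int_0^HX_s(\mu-m_s)\,ds+2\int_0^HX_s\,dK_s .
\end{equation}
By \eqref{E4} and \eqref{small}, $\int_0^Hq_s\,ds=\nu H+o_P(NH)$. Using \eqref{E2} and separating the cases $\Xi_s\leq N^{1/6}$ and $N<\Xi_s^6$, we find
\begin{equation}\label{cases}
X_s^-(m_s-\mu)\leq CN^{5/6}X_s^-+C\Xi_s^{18},\qquad X_s^2q_s\leq CN^2|X_s|+C\Xi_s^{18}.
\end{equation}
For $s\leq2$, \eqref{E1} and \eqref{E3} give $X_s^+|\mu-m_s|\leq CN^{3/2}\Xi_s^2$. If $s>2$ and $X_s>0$, then $X_s+N\omega_s\leq C\Xi_s^3$ by \eqref{E1}, so $X_s^+|\mu-m_s|\leq CN\eps_s\Xi_s^6$. Hence
\[
\int_0^HX_s(\mu-m_s)\,ds\leq CN^{5/6}J^-+O_P(N^{3/2})+o_P(NH).
\]
By \eqref{cases} and \eqref{J}, the quadratic variation of $N^{-1}\int X\,dK$ at time $H$ is at most $CJ^-+O_P(H+\sqrt N)$. Since $H\to\infty$, \eqref{dds} shows that $N^{-1}\int_0^HX\,dK=o_P(1)(J^-+H+\sqrt N)$. We divide \eqref{ito2} by $2\mu\asymp N$ and use $\sqrt N=o(\sqrt\psi)$ to get
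\begin{equation}\label{sum2}
\frac1{2\mu}\sum_ix_i^2\leq-D_H+\frac{a_*H}2+o_P(1)\big(J^-+H+\sqrt\psi\big).
\end{equation}

\emph{Comparison.} We claim that
\begin{equation}\label{claim}
-D_H\geq\frac H2(a-a_*)-o_P\big(aH+\sqrt\psi\big).
\end{equation}
This is clear on the event $\{-D_H\geq aH\}$. On its complement, since $a\geq a_*\geq c$,
\[
J^-=J^+-D_H=O_P(aH+\sqrt N),
\]
which is $o_P(NH)$. There, \eqref{sum1}, \eqref{budget} and the Cauchy--Schwarz inequality give
\[
\sum_ix_i^2\geq\frac1{|\pi|}\Big(\sum_ix_i\Big)^2\geq(1-o_P(1))\frac{\mu^2H^2}M=(1-o_P(1))\,\mu aH .
\]
Together with \eqref{sum2}, this proves \eqref{claim}. By \eqref{dict}, it follows that $-\theta D_H/\sqrt\psi\geq B(1-M/M_*)-o_P(1+B)$. We conclude with \eqref{decomp} and Lemma \ref{shift}.
\end{proof}

\begin{theorem}\label{predictable}
Assume \eqref{H}. Every sequence of predictable grids with budget $M$ satisfies $F_\pi\geq\Gamma+B-o_P(1+B)$. Consequently $d_W(F_\pi,Z)\geq B-o(1+B)$.
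\end{theorem}
\begin{proof}
For $s\in(s_{i-1},s_i]$ let $f_s:=\theta^{-1}L(I-e^{-\theta L(s_i-s)})\bar u_s$. This process is adapted because the grid is predictable. On each interval, $d\ip{f_s}{u_s}=-\ip{L^2\bar u_s}{u_s}ds+\ip{f_s}{dw_s}$. Integrating and summing gives $D_H=-R+U_H$, where
\[
R:=\sum_i\int_0^{s_i-s_{i-1}}\ip{L^2(I-e^{-\theta Lt})u_{s_{i-1}}}{u_{s_{i-1}}}\,dt,\qquad U_s:=\int_0^s\ip{f_t}{dw_t}.
\]
Since $(1-e^{-x})^2\leq1-e^{-x}$, we have $[U]_H\leq R/\theta^2$. Put $\phi(x):=\int_0^x(1-e^{-\theta t})dt$. From $\ell_n(1-e^{-\theta t})\leq1-e^{-\theta\ell_nt}\leq\theta\ell_nt$ we get
\begin{equation}\label{R}
\sum_i\ip{L^3u_{s_{i-1}}}{u_{s_{i-1}}}\,\phi(s_i-s_{i-1})\leq R\leq\frac\theta2\sum_i\ip{L^3u_{s_{i-1}}}{u_{s_{i-1}}}\,(s_i-s_{i-1})^2 .
\end{equation}
Fix $\delta\in(0,1)$. By \eqref{E4} and \eqref{small}, the intervals on which $\theta\ip{L^3\bar u}{\bar u}\geq(1-\delta)\mu$ have total length $H'=(1-o_P(1))H$. Their number is at most $M':=\max(|\pi|,M)=(1+o_P(1))M$. The function $\phi$ is convex, with $\phi(0)=0$ and $\phi(x)\sim\theta x^2/2$ at zero. Jensen's inequality therefore gives
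\[
R\geq(1-\delta)\frac\mu\theta\,M'\phi\Big(\frac{H'}{M'}\Big)=(1-\delta-o_P(1))\frac{aH}2 .
\]
By \eqref{dds}, $U_H=o_P(1)(R+\sqrt\psi)$. As $\delta$ is arbitrary, $-\theta D_H/\sqrt\psi\geq B-o_P(1+B)$. We conclude as before.
\end{proof}

In particular, the factor $N^{1/2}$ in the condition of \cite{DA} cannot be removed. The weaker condition $T^3N^{6\alpha/d}/M^2\to0$, stated in Theorem 4.5 of the April 2019 preprint of \cite{CDK}, is not sufficient for the CLT.

\section{Approximate maximum likelihood estimator on optimal grids}

All grids in this section satisfy $s_i-s_{i-1}\leq1$. For them, $\eps_s\leq2\bar\eps_s$, where $\bar\eps_s:=N^{-1/3}+(1+s)^{-1}$. By \eqref{E4} and Minkowski's inequality,
\[
\eta:=\|S/\psi-1\|_2\to0 .
\]

\begin{lemma}\label{upper}
For such a grid and every $b\geq0$,
\[
d_W(F_\pi,Z)\leq b+C\Big(\Big\|\frac{\theta D_H}{\sqrt\psi}+b\Big\|_2+b\eta+\sqrt\eta\Big).
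\]
\end{lemma}
\begin{proof}
By \eqref{decomp},
\[
F_\pi-\Gamma-b=\frac\psi S\Big(1-\frac S\psi\Big)(\Gamma+b)-\frac\psi S\Big(\frac{\theta D_H}{\sqrt\psi}+b\Big).
\]
We have $\|\psi/S\|_4\leq C$ by Lemma \ref{negative}, and $\|\Gamma\|_4\leq C$ by the BDG inequality. H\"older's inequality then bounds the right side in $L^1$. Finally, $d_W(\Gamma,Z)\leq\sqrt\eta$ by \eqref{dds2}.
\end{proof}

The uniform grid is the benchmark.

\begin{proposition}\label{uniform}
Under \eqref{H}, the grid $t_i=iT/M$ satisfies $d_W(F_\pi,Z)=B+o(1+B)$.
\end{proposition}
\begin{proof}
Here $s_i-s_{i-1}=H/M\to0$, so \eqref{R} and \eqref{E4} give $\|R-aH/2\|_2=o(aH)$. Also $\|U_H\|_2\leq C\sqrt{aH}=o(aH+\sqrt\psi)$. Apply Lemma \ref{upper} with $b=B$, and Theorem \ref{predictable}.
\end{proof}

We now define two grids of hitting times. Call a time \emph{scheduled} if it is an integer in $[1,H]$ or equals $H$. Given $s_0,\dots,s_i<H$, compute $X_s$ and $D_s$ for $s>s_i$ with $\bar u_s=u_{s_i}$, and put
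\begin{equation}\label{rule}
s_{i+1}:=\inf\{s>s_i:\ X_s=-h_s\ \text{ or $s$ is scheduled}\}.
\end{equation}
The \emph{level grid} uses $h_s:=a$, and the \emph{feedback grid} uses $h_s:=1+D_s$.

In the original variables, one monitors $\mathcal X_t:=\sum_{n\leq N}\lambda_n^2v_n(t_i)[v_n(t)-v_n(t_i)]$, where $t_i$ is the latest observation time. One observes at the multiples of $1/\lambda_N$, at $T$, and whenever
\[
\mathcal X_t=-\frac{T\Sigma_2}{2M}\quad\text{(level grid)},\qquad\mathcal X_t=-\lambda_N\Big(1+\int_0^t\mathcal X_{t'}\,dt'\Big)\quad\text{(feedback grid)}.
\]
Neither rule involves $\theta$.

By construction $X\geq-h$. For the feedback grid, $h'=X\geq-h$, and so
\begin{equation}\label{barrier}
h_s\geq e^{-(s-t)}h_t\geq e^{-s}\qquad(0\leq t\leq s).
\end{equation}
In both cases $h$ is thus bounded away from zero on $[0,H]$. The uniform continuity of $u$ then shows that $|\pi|$ is finite. Since $u_0=0$, we have $X=0$ on $(0,1]$ and $s_1=1$. For $s>1$ we have $r(s)\geq1$ and $\omega_s=s-r(s)$, and \eqref{E1} gives
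\begin{equation}\label{age}
|X_s|+N\omega_s\leq C(h_s+\Xi_s^3).
\end{equation}

\begin{lemma}\label{window}
Consider either grid. Suppose that $\sup_s\|h_s\|_p\leq C\bar h$ for each $p<\infty$, where $\bar h\geq c$ is deterministic. Then, for integers $j\geq1$ and $j<s\leq(j+1)\wedge H$,
\[
D_s-D_j=\frac12\int_j^s(a_*-h_t)\,dt+\mathcal R_s,\qquad\|\mathcal R_s\|_p\leq C\bar h\Big(\frac{\bar h}N+\bar\eps_j\Big).
\]
\end{lemma}
\begin{proof}
Let $\Phi:=X(X+h)/(2\mu)$. It starts from $0$ on each interval of the grid. It also vanishes at every grid point in $(j,s)$, because $X=-h$ there. So It\^o's formula can be summed over $(j,s]$ with no boundary terms other than $\Phi_s$:
\[
\Phi_s=\int_j^s\frac{X+h/2}{\mu}\,(-m\,dt+dK)+\int_j^s\frac{q+Xh'}{2\mu}\,dt .
\]
Since $\nu/\mu=a_*$, this is the stated identity, with
\[
\mathcal R_s=-\Phi_s+\int_j^s\Big[\Big(X+\frac h2\Big)\Big(1-\frac m\mu\Big)+\frac{q-\nu+Xh'}{2\mu}\Big]dt+\int_j^s\frac{X+h/2}\mu\,dK .
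\]
Here $h'$ is $0$ or $X$. For $t\in(j,s]$ and each $p$, \eqref{age}, \eqref{E3} and \eqref{E4} give
\[
\|X_t\|_p\leq C\bar h,\qquad\|1-m_t/\mu\|_p\leq C(\bar h/N+\bar\eps_j),\qquad\|q_t-\nu\|_p\leq CN\bar\eps_j .
\]
H\"older's inequality bounds the first two terms of $\mathcal R_s$ as required. By the BDG inequality, the last term has norm at most $C\bar hN^{-1/2}$.
\end{proof}

\subsection{The smallest distance below the threshold}

\begin{theorem}\label{level}
Assume \eqref{H} and $M\leq M_*$. The level grid has budget $M$, and
\[
d_W(F_\pi,Z)=B\Big(1-\frac M{M_*}\Big)+o(1+B).
\]
\end{theorem}
\begin{proof}
The mesh is at most $1/\lambda_N=o(T)$, and there are at most $H+1=o(M)$ scheduled points. Let $M_0$ be the number of other points in $(0,H]$. At each of them $X=-a$. Summing \eqref{dX} and using \eqref{E1} and \eqref{E2}, we get
\[
aM_0=\int_0^Hm_s\,ds-K_H+\sum_{s\text{ scheduled}}X_s\leq\mu H+O_P(N^{2/3}H).
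\]
Thus $M_0\leq(1+o_P(1))M$.

Next apply Lemma \ref{window} with $\bar h=a\geq a_*$, and sum over $j$. Since $D_1=0$,
\[
\Big\|D_H+\frac H2(a-a_*)\Big\|_2\leq Ca\Big(1+\frac{aH}N+\sum_{1\leq j\leq H}\bar\eps_j\Big)=o(aH).
\]
Lemma \ref{upper} with $b=B(1-M/M_*)$ gives the upper bound. The lower bound is Theorem \ref{lower}.
\end{proof}

\subsection{Asymptotic normality at the threshold}

For $M=M_*$, Theorem \ref{level} leaves an error $o(1+B)$, which need not tend to zero. Moreover, $M_*$ depends on $\theta$. The feedback grid removes both difficulties: it keeps $D$ bounded in every $L^p$, and its barrier approaches $a_*$ by itself.

\begin{theorem}\label{feedback}
Let $N\to\infty$ and $1\leq T\leq N^\kappa$. The feedback grid satisfies $|\pi|/M_*\to1$ in probability, and
\begin{equation}\label{BE}
d_W\Big(\sqrt\psi\,(\theta-\tilde\theta_\pi),Z\Big)\leq C\Big(\frac1{\sqrt N}+\frac1{\sqrt T\,N^{\alpha/d}}\Big).
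\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: $\sup_s\|h_s\|_p\leq C$ for each $p$.} Let $1\leq j\leq H-1$ be an integer, and let $n_j$ be the number of grid intervals in $(j,j+1]$. By \eqref{barrier}, $X\leq-h_j/e$ at the $n_j-1$ interior grid points. Hence \eqref{dX}, \eqref{E1}, \eqref{E2} and the BDG inequality give
\[
(n_j-1)\frac{h_j}e\leq X_{j+1}+\int_j^{j+1}m_s\,ds-(K_{j+1}-K_j)\leq\mu+N^{2/3}V_j,
\]
where $V_j\geq0$ and $\|V_j\|_p\leq C$ for each $p$. If $V_j\leq N^{1/3}$, then $n_j\leq1+CN/h_j$. Otherwise $N\leq V_j^3$. In both cases
\[
N/n_j\geq c\,(h_j\wedge N)-c\,V_j^3 .
\]
By the Cauchy--Schwarz inequality, $\int_j^{j+1}(s-r(s))\,ds\geq1/(2n_j)$. Integrating \eqref{E1} over $(j,j+1]$ therefore gives
\begin{equation}\label{rec}
h_{j+1}\leq h_j-c_0\,(h_j\wedge N)+\zeta_j,
\end{equation}
with a constant $c_0\in(0,1)$ and variables $\zeta_j\geq0$ bounded in each $L^p$.

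Put $g_1:=1=h_1$ and $g_{j+1}:=(1-c_0)g_j+\zeta_j$, so that $\|g_j\|_p\leq C$. On the event $\{\max_jg_j\leq N\}$, induction in \eqref{rec} gives $h_j\leq g_j$ for all $j$. For every $k$, the complement of this event has probability $O(HN^{-k})$. In all cases $h_j\leq1+\sum_i\zeta_i$, and the $L^{2p}$ norm of this sum is at most $CH$. Since $H$ is at most polynomial in $N$, H\"older's inequality with $k$ large gives $\|h_j\|_p\leq C$. Between integers, use $h_s\leq h_j+C\int_j^s\Xi_t^3\,dt$.

\emph{Step 2: the barrier approaches $a_*$.} Let $z:=h-a_*$. Lemma \ref{window} with $\bar h=1$ reads $z_s=z_j-\frac12\int_j^sz_t\,dt+\mathcal R_s$, with $\|\mathcal R_s\|_p\leq C\bar\eps_j$. Solving this linear equation,
\[
z_s=e^{-(s-j)/2}z_j+\mathcal R_s-\frac12\int_j^se^{-(s-t)/2}\mathcal R_t\,dt .
\]
So $\|z_s\|_p\leq e^{-(s-j)/2}\|z_j\|_p+C\bar\eps_j$. Since $\sum_{i\leq j}e^{-(j-i)/2}\bar\eps_i\leq C\bar\eps_j$, iteration gives
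\begin{equation}\label{track}
\|h_s-a_*\|_p\leq C\bar\eps_s\qquad(0\leq s\leq H).
\end{equation}
The probability that $h_j<a_*/2$ for some integer $j\in[j_0,H]$ is therefore at most $C(HN^{-p/3}+j_0^{1-p})$. Outside this event, \eqref{barrier} gives $\inf_sh_s\geq\min\{e^{-j_0},a_*/(2e)\}$. Taking first $p$ and then $j_0$ large, we obtain
\begin{equation}\label{inv}
\sup_{s\leq H}1/h_s=O_P(1).
\end{equation}

\emph{Step 3: the number of points.} Apply It\^o's formula to $X/h$ on each interval and sum:
\[
-\sum_i\frac{X_{s_i}}{h_{s_i}}=\int_0^H\frac{m_s}{h_s}\,ds-\int_0^H\frac{dK_s}{h_s}+\int_0^H\frac{X_s^2}{h_s^2}\,ds .
\]
Each unscheduled point contributes exactly $1$ to the left side. By \eqref{age}, Step 1 and \eqref{inv}, the left side equals $|\pi|+O_P(H)$, and the last integral is $O_P(H)$. The stochastic integral has quadratic variation $O_P(NH)$, so it is $o_P(NH)$ by \eqref{dds}. Finally, \eqref{E3}, \eqref{age}, \eqref{track} and \eqref{inv} give
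\[
\Big|\int_0^H\frac{m_s}{h_s}\,ds-\frac{\mu H}{a_*}\Big|\leq O_P(1)\int_0^H\big(|m_s-\mu|+N|h_s-a_*|\big)ds=o_P(NH).
\]
Since $M_*=\mu H/a_*\asymp NH$, we conclude that $|\pi|/M_*\to1$ in probability.

\emph{Step 4: the distance.} Step 1 gives $\|D_H\|_2\leq C$. By \eqref{E5}, together with \eqref{age} for $s>1$,
\[
\Big\|S-\int_0^H|Lu_s|^2ds\Big\|_2\leq C(N+H).
\]
The mean $\int_0^Hc_2(s,s)\,ds$ of the last integral differs from $\psi$ by at most $N/(4\theta^2)$. Its variance is at most
\[
2\sum_{n=1}^N\ell_n^4\int_0^H\!\!\int_0^H\frac{e^{-2\theta\ell_n|s-t|}}{(2\theta\ell_n)^2}\,ds\,dt\leq CNH .
\]
Thus $\eta\leq C(N^{-1}+H^{-1})$. Lemma \ref{upper} with $b=0$ gives $d_W(F_\pi,Z)\leq C(N^{-1/2}+H^{-1/2})$, which is \eqref{BE}.
\end{proof}

We do not claim that the rate in \eqref{BE} is optimal. The number of points is optimal in the following sense.

\begin{corollary}\label{main}
Assume \eqref{H}, and consider sequences of grids with budget $M$.
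\begin{itemize}
\item Every such sequence satisfies $d_W(F_\pi,Z)\geq B(1-M/M_*)^+-o(1+B)$. Up to $o(1+B)$, this bound is attained by the level grid when $M<M_*$ and by the feedback grid when $M\geq M_*$.
\item Suppose that $M/M_*\to\rho\in[0,\infty]$. Some such sequence satisfies
\begin{equation}\label{CLT}
\sqrt T\,N^{\frac\alpha d+\frac12}\,(\theta-\tilde\theta_\pi)\overset{law}{\longrightarrow}\mathcal N\Big(0,\frac{(4\alpha/d+2)\theta}{\bar\sigma^\alpha}\Big)
\end{equation}
if and only if $\rho\geq1$ or $T^{3/2}N^{\frac{3\alpha}d+\frac12}/M\to0$.
\item Some such sequence of predictable grids satisfies \eqref{CLT} if and only if $T^{3/2}N^{\frac{3\alpha}d+\frac12}/M\to0$.
\end{itemize}
\end{corollary}
\begin{proof}
The first statement follows from Theorems \ref{lower}, \ref{level} and \ref{feedback}, applied along the subsequences where $M<M_*$ and where $M\geq M_*$.

By \eqref{weyl}, \eqref{CLT} means that $F_\pi\to Z$ in law. This holds on the uniform grid if $B\to0$, by Proposition \ref{uniform}. It holds on the feedback grid, which has budget $M$ if $\rho\geq1$. Conversely, suppose that $B\geq c$ along a subsequence. Then Lemma \ref{shift} excludes convergence for all grids if $\rho<1$, by Theorem \ref{lower}, and for all predictable grids, by Theorem \ref{predictable}.
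\end{proof}

\begin{example}
Take $\alpha=d=1$ and $G=(0,\pi)$, so that \eqref{SPDE} is the classical stochastic heat equation and $\lambda_n=n^2$. Then
\[
\psi\sim\frac{TN^3}{6\theta},\qquad B\sim\frac{\sqrt6}{20}\,\frac{(\theta T)^{3/2}N^{7/2}}M,\qquad M_*\sim\frac7{50}\,\theta TN^3 .
\]
Assume \eqref{H}. A predictable grid with budget $M$ can give the CLT only if $M\gg T^{3/2}N^{7/2}$. The feedback grid uses $(\frac7{50}+o_P(1))\theta TN^3$ points and satisfies $d_W(F_\pi,Z)\leq C/\sqrt N$. If $M\sim c_1\theta TN^3$ with $0<c_1<\frac7{50}$, then $F_\pi\to+\infty$ in probability along every sequence of grids with budget $M$.
\end{example}

\section{Appendix}

Recall that $W_k(r,s)=\ip{L^ku_r}{u_s}-\E\ip{L^ku_r}{u_s}$.

\begin{lemma}\label{fluct}
There is a measurable process $\Xi_s\geq1$, with $\sup_{s\leq H}\|\Xi_s\|_p\leq C$ for each $p<\infty$, such that for $0\leq r\leq s\leq H$ and $k=2,3,4$,
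\begin{align}
|W_k(r,r)|+|W_k(r,s)|&\leq N^{2/3}\,\Xi_s,\label{A1}\\
|W_2(r,s)-W_2(r,r)|&\leq\big(1+N\min\{r,s-r,1\}\big)^{2/3}\,\Xi_s,\label{A2}\\
|W_2(s,s)-W_2(r,r)|&\leq\big(1+N(s-r)\big)^{2/3}\,\Xi_s .\label{A3}
\end{align}
If $s\leq2$, then \eqref{A1} holds with $\sqrt N$ in place of $N^{2/3}$.
\end{lemma}
\begin{proof}
The coordinates $u^n$ of $u$ are independent centered Gaussian processes, with
\[
\E(u^n_r)^2\leq\frac1{2\theta\ell_n},\qquad\E(u^n_r-u^n_{r'})^2\leq2|r-r'| .
\]
Fix $s$, and let $V_r$ be $W_k(r,r)$ or $W_k(r,s)$ for $r\in[0,s]$. This process lies in the second chaos. Summing variances over the coordinates gives $\E V_r^2\leq CN$ and $\E(V_r-V_{r'})^2\leq CN|r-r'|$.

Cover $[0,s]$ by intervals of length at most one. Hypercontractivity and \eqref{kolm} give
\[
\Big\|\sup_{r\leq s}|V_r|\Big\|_p\leq C\sqrt N\,(1+s)^{1/p}.
\]
This is at most $C\sqrt N$ for $s\leq2$. It is at most $CN^{2/3}$ for all $s\leq H$ once $p$ is large, because $H$ is at most polynomial in $N$.

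Next let $r_0\in\{0,s\}$. By \eqref{kolm},
\[
\Big\|\sup_{r\leq s}\frac{|V_r-V_{r_0}|}{(1+N|r-r_0|)^{2/3}}\Big\|_p\leq\sum_{j\geq0}2^{-2(j-1)/3}\Big\|\sup_{|r-r_0|\leq2^j/N}|V_r-V_{r_0}|\Big\|_p\leq C\sum_{j\geq0}2^{-j/6}.
\]
Let $\Xi_s$ be $1$ plus the sum of these finitely many suprema, those of the first kind being divided by $N^{2/3}$, or by $\sqrt N$ if $s\leq2$. It is measurable because $u$ is continuous. It satisfies \eqref{A1} and \eqref{A3}. It also satisfies \eqref{A2}, because $W_2(r,s)-W_2(r,r)$ vanishes at $r=0$ and at $r=s$, and is bounded by \eqref{A1}.
\end{proof}

\begin{lemma}\label{negative}
For every grid with $s_i-s_{i-1}\leq1$, we have $\|\psi/S\|_4\leq C$.
\end{lemma}
\begin{proof}
Let $Q_r:=\sum_{N/2<n\leq N}(u_r^n)^2$, a sum of $N'\geq12$ terms. By Weyl's law, $\ell_n\geq c$ for these $n$, so $|Lu_r|^2\geq cQ_r$. By It\^o's formula, the drift of $Q^{-5}$ is
\[
-5(N'-12)\,Q^{-6}+10\theta\,Q^{-6}\sum_{N/2<n\leq N}\ell_n(u^n)^2\leq10\theta\,Q^{-5}.
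\]
Fix $s\geq2$. The variables $u^n_{s-1}$ are independent centered Gaussians with variance at least $e^{-2\theta}$, so $\E Q_{s-1}^{-5}\leq CN^{-5}$. Start the positive local supermartingale $e^{-10\theta(r-s+1)}Q_r^{-5}$ at $r=s-1$, and stop it as soon as $Q_r\leq N/y$. Optional stopping gives
\[
\PP\Big(\sup_{s-1\leq r\leq s}N/Q_r\geq y\Big)\leq Cy^{-5}\qquad(y>0).
\]
Since $r(s)\in[s-1,s]$, it follows that $\big\||L\bar u_s|^{-2}\big\|_4\leq C/N$. The Cauchy--Schwarz inequality gives $1/S\leq(H-2)^{-2}\int_2^H|L\bar u_s|^{-2}ds$. Hence $\|1/S\|_4\leq C/(NH)$, which proves the lemma.
\end{proof}

\end{document}
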